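# Learning Long-Run Policies from Short Histories: Arbitrary Mixtures of POMDPs with a Bounded Number of States

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm that designs a dynamic policy cares about a long horizon, but its records and field tests are short. The usual remedy is to fit a Markov model and extrapolate. That remedy loses its justification when customers differ from one another and their true states are hidden.

We let each customer follow an individual, time-homogeneous, partially observed Markov decision process (POMDP) with at most $m$ states and finite action and outcome sets. The distribution of these processes over customers is arbitrary. We assume no mixing, observability or separation. We prove that extrapolation is still possible. For every fixed $R$, the laws of the first $T$ periods determine the law of the first $RT$ periods under every history-dependent policy, up to an error exponentially small in $T$.

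It follows that the curse of horizon is subexponential. Suppose the historical policy uses only recorded information and gives every action probability at least $\eta>0$. Fix $m$, the action and outcome sets, $\eta$ and any $\epsilon>0$. Then $e^{\epsilon H}$ customers observed for $\epsilon H$ periods suffice to learn a near optimal policy for horizon $H$, once $H$ is large.

With discount factor $\alpha$, $n$ customers and $T$ periods, the regret is at most $C\exp(-c(1-\alpha)^{\beta}\min\{T,\log n\})$, where $\beta<1$ depends only on $m$. The constant $C$ depends on $\alpha$ and is not explicit. For $m\ge6$ we show that no method achieves an exponent $\beta$ below $1-2/(m-2)$.

# 1 Introduction

## 1.1 Objectives and Results

This paper asks how much short customer histories reveal about long-run policies when the state is hidden.

Sun 2003 [19] built a dynamic programming model of catalog mailing from historical data and met two obstacles. First, each observed state aggregates hidden true states. The fitted model therefore depends on the policy that generated the data, which is the endogeneity problem. Second, the field test lasted six months, while the profit-to-go refers to an infinite horizon.

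If all customers shared one small hidden model, we could try to estimate it. But customers have their own response rates and their own dynamics. The population is then a POMDP with infinitely many states, in which the customer's type is never revealed. For an unrestricted POMDP, $T$ periods of data say nothing about period $T+1$, and learning an $H$-period policy takes $e^{\Theta(H)}$ trajectories.

We show that one restriction removes both barriers: each customer individually has at most $m$ states. Throughout, the dynamics are time-homogeneous and the action and outcome sets are finite and fixed. Let $d_t$ be the largest total variation distance between the $t$-period histories of two populations, over all history-dependent policies. Our results are as follows.

1. *Extrapolation* (Theorem 8). There is a $\gamma>0$, depending only on $m$, such that for every $\theta\in(0,1/2]$,
$$d_H\le C_\theta\,(d_T+e^{-T})^{\theta}\exp(5\theta^{1+\gamma}H)\qquad\text{for all }T,H .$$
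Without a bound on $m$, the exponent $\theta^{1+\gamma}$ must be replaced by $\theta$, and the inequality no longer reaches beyond a fixed multiple of $T$. With the bound, it reaches any fixed multiple.

2. *Learning from historical data* (Theorem 9). Assume the historical policy uses only recorded information and gives each action probability bounded away from zero. Then a maximum likelihood mixture predicts the outcome of all policies at once, and the historical policy need not be known. Horizon $H$ requires only $e^{o(H)}$ customers and $o(H)$ periods. In the discounted problem, the exponent of the convergence rate improves from order $1-\alpha$ to order $(1-\alpha)^{1/(1+\gamma)}$.

3. *Limits* (Theorem 11). For $m\ge6$, a small constant regret requires at least $\exp(c(1-\alpha)^{-1+2/(m-2)})$ customers. So the sample size is not polynomial in the horizon, and the gain must shrink as $m$ grows.

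The upper bounds are asymptotic. We do not bound $C_\theta$ explicitly, and our $\gamma$ is much smaller than the lower bound permits.

## 1.2 Structure of Paper

Section 2 reviews the literature and presents the model with three examples. Section 3 proves the extrapolation inequality. Section 4 applies it to data and proves the lower bound. Section 5 concludes. The classical theorems we use are stated in Appendix A.

# 2 Hidden States and Heterogeneous Customers

## 2.1 Literature review

### 2.1.1 Marketing and panel data literature

Hidden Markov models with customer-level parameters are standard in marketing; see Netzer, Lattin and Srinivasan 2008 [15]. They usually impose a parametric distribution on those parameters. Browning and Carro 2014 [6] study unrestricted heterogeneity in observed binary Markov chains. Chernozhukov et al. 2013 [7] bound how fast identified sets shrink as a panel grows longer. Tran, Bibaut and Kallus 2024 [21] infer long-term effects from short experiments, assuming that the observed state is Markov.

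The closest precedent for our extrapolation result is the case of one state and one action, where each customer is a coin. Tian, Kong and Valiant 2017 [20] estimate such a population from its moments. Bogdanov et al. 2019 [4] show that symmetric distributions on bits that agree on $T$ coordinates nearly agree on almost $T^2$ coordinates. These arguments use the fact that a history is summarized by counts. With hidden states, the probability of a history is a product of noncommuting matrices, and counts no longer summarize it.

### 2.1.2 Reinforcement learning

Krishnamurthy, Agarwal and Langford 2016 [12] show that general POMDPs need exponentially many samples in the horizon. Jajoo 2026 [11] proves such a bound for off-policy evaluation with two states per period. In both constructions the total number of states grows with the horizon.

Hu and Wager 2023 [10] allow heterogeneous units and do not bound the number of hidden states. They find the minimax rate for evaluating an average reward under mixing. Its exponent is inversely proportional to the mixing time, which is the analogue of the order $1-\alpha$ above.

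Positive results restrict the model. Liu et al. 2022 [14] require observations that reveal the hidden state. Kwon et al. 2024 [13] treat mixtures of fully observed decision processes with adaptive data collection, at a cost exponential in the number of types. We know of no earlier subexponential bound that allows both hidden states and an unrestricted set of types.

### 2.1.3 Sources of the method

The norms in Section 3.1 come from real interpolation (Bergh and Löfström 1976 [3]). Proposition 3 is a controlled version of the theorem of Berger and Wang 1992 [2] on the joint spectral radius; Shulman and Turovskii 2000 [18] develop such results in Banach algebras. The extremal norm follows Barabanov 1988 [1], and the passage from a near return to an eigenvalue follows Elsner 1995 [9].

The lower bound combines moment matching (Wu and Yang 2016 [22]) with the extremal eigenvalues of stochastic matrices found by Dmitriev and Dynkin 1946 [8]. The main new step is the cancellation argument in Proposition 7.

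## 2.2 Overview of model and notations

In each period the firm chooses an action $a$ from a finite set $U$ and records an outcome $y$ from a finite set $Y$. We call $x=(a,y)$ a *letter* and write $X=U\times Y$. A history is a word $w=x_1\cdots x_t$, of length $|w|=t$.

A *type* is a family $M=(M_x)_{x\in X}$ of nonnegative $m\times m$ matrices such that $\sum_yM_{a,y}$ is stochastic for each $a$. The entry $M_{a,y}(s,s')$ is the probability of outcome $y$ and next state $s'$, given state $s$ and action $a$. The types form a compact set $K$.

A *population* is any probability measure $\nu$ on $K$. Each customer draws a type from $\nu$ once and starts in state 1. This loses no generality, since a random initial state can be absorbed into $\nu$ by relabeling. In the setting of [19], the outcome consists of the profit and the next aggregated state.

A *policy* $\pi$ chooses each action, possibly at random, as a function of the recorded history. Let $\pi(w)$ be the product of its action probabilities along $w$, and let $M_w=M_{x_1}\cdots M_{x_t}$. The history $w$ then has probability $\pi(w)\nu[w]$, where
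$$\nu[w]:=\int (M_w\mathbf 1)_1\,d\nu(M).$$
For two populations we define
$$d_t(\nu,\nu'):=\max_\pi\ \frac12\sum_{|w|=t}\pi(w)\,\bigl|\nu[w]-\nu'[w]\bigr| .$$
This distance is at most 1 and is nondecreasing in $t$.

Given rewards $r:X\to[0,1]$, the normalized profit-to-go is
$$J_\nu(\pi):=(1-\alpha)\,E\sum_{t\ge1}\alpha^{t-1}r(x_t).$$
The *regret* of $\pi$ is $\sup_{\pi'}J_\nu(\pi')-J_\nu(\pi)$. The benchmark thus knows $\nu$ and may learn about each customer as the relationship develops.

## 2.3 Three Toy Examples

*No finite history is exact.* Let a customer be active or inactive. An active customer who is mailed buys and stays active with probability $z$. In every other case the customer makes no purchase and is inactive from then on. The first $T$ periods reveal only the first $T$ moments of $z$. So even with $m=2$, extrapolation can only be approximate.

*The number of states matters.* Let a customer do nothing until mailed $T$ times in a row. After that the customer buys forever in one population and never buys in the other. Then $d_T=0$ and $d_{T+1}=1$. This example needs more than $T$ states.

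*The historical policy must not use hidden information.* Return to the first example, and suppose the firm mailed each active customer with a probability $p$ that depended on the type. After the first period without a purchase, it mailed at random. Consider two populations:

- in the first, $(z,p)$ is $(1,\frac13)$ or $(\frac12,\frac23)$ with equal probability;
- in the second, $(z,p)=(\frac23,\frac12)$.

In both, $zp=\frac13$ for every customer and the mean of $p$ is $\frac12$. The data therefore have the same law for every $T$. Yet with reward 1 per purchase, always mailing earns at least $\frac12$ in the first population and at most $2(1-\alpha)$ in the second. This is the attribution error of [19], and no method can remove it in our model.

# 3 Extrapolating to a Long Horizon

The proof has three steps. We first express the cost of extrapolation as a growth rate $\omega(\theta)$, which trivially satisfies $\omega(\theta)\le\theta$. We then show that this rate is nearly attained by a single family of small complex matrices. Finally we use the hidden states to prove that doubling $\theta$ more than doubles $\omega$.

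## 3.1 Notations

Let $\mathcal F$ be the algebra of finite complex linear combinations of words, with concatenation as the product. For $f\in\mathcal F$ we use the following notations:

- $f[w]$ is the coefficient of the word $w$;
- $f^{(t)}$ is the part of $f$ made of words of length $t$;
- $f_w$ is obtained by keeping the words that begin with $w$ and deleting that prefix;
- $f(Z)$ is the result of substituting square matrices $Z=(Z_x)$ for the letters.

Matrices act on row vectors, and $\rho$ denotes the spectral radius.

The first way to measure $f$ is by its size on types. Define $\|f\|_K$ as the largest absolute row sum of $f(M)$ over $M\in K$. This is a submultiplicative seminorm. We write $f\equiv g$ when $\|f-g\|_K=0$.

The second way is by its coefficients. For $\lambda>0$, put $|0|_\lambda=0$ and define recursively
$$|f|_\lambda:=\bigl|f[\emptyset]\bigr|+\lambda\sum_{a\in U}\max_{y\in Y}|f_{(a,y)}|_\lambda .\tag{3.1}$$
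Let $S_t$ be the set of $f$ made of words of length $t$ with $|f|_1\le1$.

**Lemma 1**

(a) *$|\cdot|_\lambda$ is a submultiplicative norm, nondecreasing in $\lambda$ and in the moduli of the coefficients. In particular $\lambda^t|f^{(t)}|_1\le|f|_\lambda$.*

(b) *Suppose matrices $Z_x$ and a norm $N$ satisfy $\max_a\sum_yN(vZ_{a,y})\le\lambda N(v)$ for all $v$. Then $N(vf(Z))\le|f|_\lambda N(v)$. In particular $\|f\|_K\le|f|_1$.*

(c) *Suppose all words of $f$ are consistent with one deterministic policy. Then $|f|_\lambda$ is the maximum, over paths of that policy, of $\sum_w|f[w]|\lambda^{|w|}$, summed over the prefixes $w$ of the path.*

(d) *For every linear functional $\Phi$ on $\mathcal F$,*
$$\max_{f\in S_t}|\Phi(f)|=\max_\pi\sum_{|w|=t}\pi(w)|\Phi(w)| .$$

**Proof.** Each part is an induction on the degree, using $f=f[\emptyset]+\sum_xxf_x$.

For (a), the triangle inequality and monotonicity pass through (3.1). Then $fg=f[\emptyset]g+\sum_xx(f_xg)$ gives $|fg|_\lambda\le|f|_\lambda|g|_\lambda$.

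For (b), the induction hypothesis gives
$$N(vf(Z))\le|f[\emptyset]|N(v)+\sum_a\sum_yN(vZ_{a,y})\,|f_{(a,y)}|_\lambda\le|f|_\lambda N(v).$$
Types satisfy the assumption with the $\ell_1$ norm and $\lambda=1$.

For (c), at most one action contributes to the sum in (3.1).

For (d), call the right side $G_t(\Phi)$, and let $\Phi_x(g)=\Phi(xg)$. Dynamic programming gives $G_t(\Phi)=\max_a\sum_yG_{t-1}(\Phi_{(a,y)})$. The computation used for (b) then shows $|\Phi(f)|\le G_t(\Phi)|f|_1$ for $f$ made of words of length $t$. For equality, take $f[w]=\pi(w)u_w$ with suitable $|u_w|=1$; this $f$ lies in $S_t$. ∎

We now interpolate between the two measurements. For $0<\theta\le1/2$, let
$$\|f\|_\theta:=\inf\Bigl\{\sum_i\|p_i\|_K^{1-\theta}\,|p_i|_e^{\theta}\ :\ f\equiv\sum_ip_i\Bigr\},$$
where the sums are finite and $e$ is Euler's number. Since $\|p\|_K\le|p|_e$, this seminorm is at least $\|f\|_K$ and is nondecreasing in $\theta$. It is submultiplicative, because decompositions can be multiplied. Also $\|1\|_\theta=1$.

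The growth rate that we need to control is
$$\omega(\theta):=\limsup_{t\to\infty}\frac1t\log\max_{f\in S_t}\|f\|_\theta .$$
It is nondecreasing in $\theta$. For $f\in S_t$ we have $\|f\|_K\le1$ and $|f|_e\le e^t$, so $\omega(\theta)\le\theta$. The element $(\sum_y(a,y))^t\in S_t$ is stochastic on every type, so $\omega(\theta)\ge0$.

By Lemma 1(a), summing over the parts $f^{(t)}$ shows that
$$\log\lambda>\omega(\theta)\quad\Longrightarrow\quad\|f\|_\theta\le C_\lambda|f|_\lambda\ \text{ for all }f,\tag{3.2}$$
for some finite constant $C_\lambda$.

**Lemma 2** *For $\theta\le1/4$ we have $\|f\|_\theta\le3\sqrt{\|f\|_K\,\|f\|_{2\theta}}$.*

**Proof.** Let $A=\|f\|_K$, which we may assume is positive, and take $B>\|f\|_{2\theta}$. Choose $f\equiv\sum p_i$ with $\sum A_ir_i^{2\theta}\le B$, where $A_i=\|p_i\|_K>0$ and $r_i=|p_i|_e/A_i$. Define $r$ by $r^{2\theta}=B/A$.

The terms with $r_i>r$ satisfy $\sum A_i\le Br^{-2\theta}=A$ and $\sum A_ir_i^\theta\le Br^{-\theta}=\sqrt{AB}$.

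Let $p$ be the sum of the other terms. Then $\|p\|_K\le2A$ and $|p|_e\le Br^{1-2\theta}=Ar$. Hence $\|p\|_\theta\le2Ar^\theta=2\sqrt{AB}$. Adding the two parts proves the lemma. ∎

## 3.2 Reduction to One Complex Model

A mixture may contain infinitely many types, so it has no finite-dimensional description. The next result replaces it with a single family of matrices of order at most $m$. The price is that these matrices are complex and are no longer a type.

**Proposition 3** *Let $\mu_0<e^{\omega(\theta)}$. There exist $q\le m$, complex $q\times q$ matrices $Z=(Z_x)$, a norm $N$ on $\mathbb C^q$ and a number $\mu>\mu_0$ such that*
$$\rho(f(Z))\le\|f\|_\theta\quad\text{for all }f\in\mathcal F,\tag{3.3}$$
$$\max_a\sum_yN(vZ_{a,y})=\mu N(v)\quad\text{for all }v\in\mathbb C^q.\tag{3.4}$$

**Proof.** Let $\mathcal B$ be the completion of $\mathcal F/\!\equiv$ under $\|\cdot\|_\theta$. It is a unital Banach algebra. The elements of $\mathcal F/\!\equiv$ are $m\times m$ matrix functions on $K$, so they satisfy the standard identity of degree $2m$ (Appendix A.1). By continuity, so does $\mathcal B$.

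*Step 1: a small generating set.* Fix $H$. For $f\in S_H$, the entries of $f(M)$ are polynomials of degree at most $H$ in the entries of $M$. So modulo $\equiv$, the set $S_H$ spans a space of dimension
$$D\le m^2(H+1)^{m^2|X|}.$$
Choose $b_1,\dots,b_D\in S_H$ that maximize the modulus of the determinant in this space. By Cramer's rule, every $f\in S_H$ satisfies $f\equiv\sum c_ib_i$ with $|c_i|\le1$.

Now let $f\in S_{kH}$, and write $f=\sum wf_w$ over the words of length $(k-1)H$. Each $f_w\equiv\sum_ic_{w,i}b_i$ with $|c_{w,i}|\le|f_w|_1$. By (3.1), $\sum_wc_{w,i}w\in S_{(k-1)H}$ for each $i$. Induction on $k$ therefore gives
$$\|f\|_\theta\le\sum_{i_1,\dots,i_k}\|b_{i_1}\cdots b_{i_k}\|_\theta .\tag{3.5}$$

Introduce new symbols $g_1,\dots,g_D$, which commute with $\mathcal B$ but not with each other. Let $\widetilde{\mathcal B}$ be the Banach algebra of series $\sum_ub_uu$ over words $u$ in these symbols, with $b_u\in\mathcal B$ and finite norm $\sum_u\|b_u\|_\theta$. Put $\mathcal T=\sum_ib_ig_i$.

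The right side of (3.5) is $\|\mathcal T^k\|$. Lengths that are not multiples of $H$ cost only a constant factor, by splitting off a prefix shorter than $H$. Hence
$$e^{H\omega(\theta)}\le\rho(\mathcal T).$$

*Step 2: a matrix quotient.* Take $z$ in the spectrum of $\mathcal T$ with $|z|=\rho(\mathcal T)$. By Appendix A.2, $z-\mathcal T$ lies in a maximal left ideal of $\widetilde{\mathcal B}$. The quotient by this ideal is a simple Banach module $\mathcal V$. The class $v_0\ne0$ of the unit satisfies $\mathcal Tv_0=zv_0$.

Let $\mathcal I$ be the set of $b\in\mathcal B$ with $b\mathcal V=0$. It is a closed proper ideal, and $\mathcal B/\mathcal I$ has two properties.

- It is prime. If $b\mathcal Bb'\subset\mathcal I$, then $b\widetilde{\mathcal B}b'\mathcal V=0$, because the $g_i$ commute with $\mathcal B$. If $b'\mathcal V\neq0$, simplicity gives $\widetilde{\mathcal B}b'\mathcal V=\mathcal V$, and so $b\in\mathcal I$.
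- Its center is $\mathbb C$. A central element acts on $\mathcal V$ as a bounded operator that commutes with $\mathcal B$ and with the $g_i$, hence with $\widetilde{\mathcal B}$. By Appendix A.2 it is a scalar.

By Appendix A.1, $\mathcal B/\mathcal I$ is the algebra of $q\times q$ matrices for some $q\le m$. Let $Z_x$ be the image of the letter $x$. Then (3.3) holds, since a unital homomorphism cannot enlarge the spectrum. The $Z_x$ generate all $q\times q$ matrices, since the image of $\mathcal F$ is a dense subspace of a finite-dimensional space.

*Step 3: the norm.* Consider the seminorms $N$ on $\mathbb C^q$ whose values on the $q$ coordinate vectors sum to 1. They form a convex set, which is compact by the Arzelà–Ascoli theorem. Let
$$N^+(v)=\max_a\sum_yN(vZ_{a,y}).$$
The map that sends $N$ to the normalization of $N+N^+$ is continuous. By Schauder's theorem it has a fixed point, which satisfies (3.4) for some $\mu\ge0$. The kernel of $N$ is a proper subspace invariant under every $Z_x$. It is therefore zero, and $N$ is a norm.

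By (3.4), each $b_i(Z)$ has operator norm at most $\mu^H$ with respect to $N$, as in Lemma 1(b). An element of $\mathcal B$ acts on $\mathcal V$ with norm at most its norm in $\mathcal B/\mathcal I$, and all norms on $\mathcal B/\mathcal I$ are equivalent. Thus
$$|z|^k\|v_0\|=\|\mathcal T^kv_0\|\le C\,D^k\mu^{kH},$$
with $C$ independent of $k$. We conclude that $e^{H\omega(\theta)}\le D\mu^H$. Since $D$ is polynomial in $H$, we get $\mu>\mu_0$ when $H$ is large enough. ∎

## 3.3 Cancellation in the Hidden States

The idea is as follows. The complex model $Z$ lives in a small space, so it often returns close to where it started. We stop at $m+1$ such times and attach to each time $t$ a phase $\xi^t$. In the complex model, suitably discounted contributions add up almost without loss. For a real customer, two of these times share a hidden state, and their phases partly cancel. A three-circles inequality turns this difference into a bound on the growth rate.

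We need three lemmas.

**Lemma 4** *Let $\theta\le1/4$ and $\log\lambda>\omega(2\theta)$, and let $Z$ satisfy (3.3). Let $F(\xi)$ be a polynomial in $\xi$ with coefficients in $\mathcal F$, and let $0<\xi_0<1$. Suppose*
$$\|F(\xi)\|_K\le A\ \text{ for }|\xi|=1,\qquad|F(\xi)|_\lambda\le B\ \text{ for }|\xi|=\xi_0^2 .$$
*Then $\rho(F(\xi_0)(Z))\le\sqrt{AB}$.*

**Proof.** Write $F(\xi)^k=\sum_tp_t\xi^t$. Cauchy's formula gives $\|p_t\|_K\le A^k$ and $|p_t|_\lambda\le B^k\xi_0^{-2t}$. By Lemma 2 and (3.2),
$$\xi_0^t\|p_t\|_\theta\le3\sqrt{C_\lambda}\,(AB)^{k/2}.$$
There are at most $k\deg F+1$ terms. Sum them, apply (3.3) to $F(\xi_0)^k$, take $k$-th roots and let $k\to\infty$. ∎

The following constants depend only on $m$:
$$\Gamma=2^{m(m+1)},\qquad\varepsilon=\frac1{25\Gamma^2},\qquad\delta=\Bigl(\frac{\varepsilon}{500m}\Bigr)^m,\qquad Q=\Bigl\lceil\frac m\delta\Bigl(1+\frac4\delta\Bigr)^{2m}\Bigr\rceil .$$

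**Lemma 5** *Consider a time-homogeneous Markov chain on the unit sphere of a complex normed space of dimension at most $m$, with finitely many successors from each point. There is a starting point $v$ from which, with probability at least $1-\delta$, the chain is within $\delta$ of $v$ at $m$ or more of the times $1,\dots,Q$.*

**Proof.** Partition the sphere into at most $(1+4/\delta)^{2m}$ cells of diameter at most $\delta$. Run the chain from any point over the times $0,\dots,Q-1$. Call a time *bad* if its cell is visited fewer than $m$ more times in this range.

On every path each cell has at most $m$ bad times, so there are at most $\delta Q$ bad times in total. Hence some fixed time is bad with probability at most $\delta$. The same bound holds conditionally on some value $v$ of the chain at that time. The Markov property completes the proof. ∎

**Lemma 6** *For integers $0=t_0<t_1<\dots<t_m$ there is a real polynomial $h$ such that:*

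(a) *for $|\xi|=1$, we have $|h(\xi)|\le\Gamma$ and $\operatorname{Re}h(\xi)\le\Gamma|\xi^{t_i}-\xi^{t_j}|^2$ for all $i\ne j$;*

(b) *for $|\xi|\le1/21$, we have $|h(\xi)-1|\le1/10$.*

**Proof.** Let $P(\xi)=\prod_{i<j}(\xi^{t_j}-\xi^{t_i})$, a product of $m(m+1)/2$ factors. On the unit circle write $|P(\xi)|^2=\sum_kc_k\xi^k$. The $c_k$ are real, with $c_{-k}=c_k$, $|c_k|\le c_0$ and $\sum|c_k|\le\Gamma$. Also $c_0\ge1$, because $P$ is a nonzero integer polynomial. Put
$$h(\xi)=1+2\sum_{k\ge1}\frac{c_k}{c_0}\,\xi^k .$$
On the unit circle $\operatorname{Re}h=|P|^2/c_0$, and each factor of $P$ has modulus at most 2. This gives (a). Part (b) follows from $|h(\xi)-1|\le2|\xi|/(1-|\xi|)$. ∎

**Proposition 7** *Let $c_m=\varepsilon/(20Q)$. For every $\theta\le1/4$,*
$$\omega(2\theta)\ge(2+c_m)\,\omega(\theta).$$

**Proof.** We may assume $\omega(\theta)>0$. Take $1<\mu_0<e^{\omega(\theta)}$, and let $Z$, $N$ and $\mu$ be given by Proposition 3. Take $\lambda$ with $\log\lambda>\omega(2\theta)$. Set
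$$\ell=\Bigl\lceil\frac{\log21}{\log\mu}\Bigr\rceil\le\frac5{\min\{1,\log\mu\}},\qquad\xi_0=\mu^{-\ell}\le\frac1{21}.$$

*Step 1: a Markov chain.* For each unit vector $v$ of the norm $N$, fix an action $a(v)$ that attains the maximum in (3.4). From $v$, draw $y$ with probability $N(vZ_{a(v),y})/\mu$, and move to the normalization of $vZ_{a(v),y}$. By (3.4) these probabilities sum to 1.

Apply Lemma 5 to this chain observed every $\ell$ steps, and start it from the resulting vector $v$. Call a word *admissible* if the chain generates it with positive probability. For such a word, let $\Pr(w)$ be that probability and $V(w)$ the unit vector reached. Then
$$\mu^{-|w|}\,vZ_w=\Pr(w)\,V(w).\tag{3.6}$$
All admissible words are consistent with one deterministic policy $\pi_v$. It plays $a(V(w))$ after an admissible $w$, and any fixed action otherwise.

A *return* is a time $t\in\{1,\dots,Q\}$ at which the word $w$ formed by the first $t\ell$ letters is admissible and $N(V(w)-v)\le\delta$. Let $W_j$ be the set of words that end at their $j$-th return, and let $W_0=\{\emptyset\}$. Write $t(w)=|w|/\ell$. A word $w\in W_m$ determines its return times $0=t_0<\dots<t_m$, and hence a polynomial $h_w$ from Lemma 6. Define
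$$F(\xi)=\frac1{2(m+1)}\sum_{j=0}^m\sum_{w\in W_j}\xi^{t(w)}w\;+\;\frac12\sum_{w\in W_m}\xi^{t(w)}\bigl(1+\varepsilon h_w(\xi)\bigr)w .$$

*Step 2: the bound on types.* Let $|\xi|=1$. Fix a type $M$ and a state $s$, and run this customer from $s$ under $\pi_v$. Let $s_j$ be the hidden state at the $j$-th return, with $s_0=s$, and let $\mathbf e_{s_j}$ be its coordinate vector. Row $s$ of $F(\xi)(M)$ is the expectation of
$$\frac1{2(m+1)}\sum_j\xi^{t_j}\mathbf e_{s_j}+\frac12\,\xi^{t_m}\bigl(1+\varepsilon h_w(\xi)\bigr)\mathbf e_{s_m},$$
where terms for returns that do not occur are omitted.

If there are fewer than $m$ returns, this vector has $\ell_1$ norm at most $1/2$.

Otherwise two of the $m+1$ states coincide, say $s_i=s_j$. Put $\Delta=|\xi^{t_i}-\xi^{t_j}|$, so that $|\xi^{t_i}+\xi^{t_j}|\le2-\Delta^2/4$. We use $|1+u|\le1+\operatorname{Re}u+|u|^2/2$ and Lemma 6(a). The $\ell_1$ norm is then at most
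$$\Bigl(\frac12-\frac{\Delta^2}{8(m+1)}\Bigr)+\Bigl(\frac12+\frac{\varepsilon\Gamma\Delta^2}2+\frac{\varepsilon^2\Gamma^2}4\Bigr)\le1+\frac{\varepsilon}{100}.$$
The last step uses $\varepsilon\Gamma/2\le1/(8(m+1))$ and $\varepsilon\Gamma^2=1/25$. Therefore
$$\|F(\xi)\|_K\le1+0.01\varepsilon\qquad\text{for }|\xi|=1.\tag{3.7}$$

*Step 3: the bound on coefficients.* Each path of $\pi_v$ has at most one prefix in each $W_j$. Lemmas 1(c) and 6(b) give
$$|F(\xi)|_\lambda\le(1+0.55\varepsilon)\,\Lambda\quad\text{for }|\xi|=\xi_0^2,\qquad\text{where }\Lambda=\max\bigl\{1,(\lambda/\mu^2)^{\ell Q}\bigr\}.\tag{3.8}$$
The same argument gives $|F(\xi_0)|_\mu\le1+0.55\varepsilon\le2$.

*Step 4: an eigenvalue of the complex model.* Let $G=F(\xi_0)(Z)$. By Lemma 1(b), its operator norm with respect to $N$ is at most 2. By (3.6), $vG$ is the expectation, under the chain of Step 1, of
$$\frac1{2(m+1)}\sum_jV_j+\frac12\bigl(1+\varepsilon h_w(\xi_0)\bigr)V_m .$$
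Here $V_j$ is the vector at the $j$-th return, $V_0=v$, and missing returns are again omitted.

With probability at least $1-\delta$, all $m$ returns occur. The displayed vector is then within $2\delta$ of $(1+\varepsilon h_w(\xi_0)/2)\,v$. The scalar in this expression is real and lies in $[1+0.45\varepsilon,\,1+0.55\varepsilon]$. Otherwise the displayed vector has norm at most $1/2$. Hence there is a real $\phi$ in the same interval with
$$N(vG-\phi v)\le5\delta .$$

By John's theorem, $N$ is within a factor $m$ of a Euclidean norm. In that norm, $G-\phi I$ has smallest singular value at most $5m\delta$ and largest singular value at most $4m$. So $|\det(G-\phi I)|\le(5m)^q\delta$. Some eigenvalue of $G$ is therefore within $5m\delta^{1/m}=\varepsilon/100$ of $\phi$, and
$$\rho(G)\ge1+0.44\varepsilon.\tag{3.9}$$

*Step 5: comparison.* Lemma 4 and (3.7)–(3.9) give
$$(1+0.44\varepsilon)^2\le(1+0.01\varepsilon)(1+0.55\varepsilon)\,\Lambda .$$
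Since $\varepsilon\le1/400$, this implies $\Lambda\ge1+0.3\varepsilon\ge e^{\varepsilon/4}$. In particular $\Lambda>1$, so
$$\log\lambda\ge2\log\mu+\frac{\varepsilon}{4\ell Q}\ge2\log\mu_0+c_m\min\{1,\log\mu_0\}.$$
Let $\log\lambda$ decrease to $\omega(2\theta)$ and $\log\mu_0$ increase to $\omega(\theta)$. As $\omega(\theta)\le1$, the proposition follows. ∎

## 3.4 The Extrapolation Inequality

Define $\gamma=\gamma(m)$ by $2^{1+\gamma}=2+c_m$. Then $2^{-O(m^4)}\le\gamma\le1/2$.

**Theorem 8** *For every $\theta\in(0,1/2]$ there is a constant $C$, depending only on $\theta$, $m$, $|U|$ and $|Y|$, with the following property. For any two populations of $m$-state types and all integers $T,H\ge0$,*
$$d_H(\nu,\nu')\le C\,\bigl(d_T(\nu,\nu')+e^{-T}\bigr)^{\theta}\exp\bigl(5\theta^{1+\gamma}H\bigr).$$
*In particular, fix $R\ge1$ and take $\theta=(10R)^{-1/\gamma}$. If $d_T(\nu,\nu')=0$, then $d_H(\nu,\nu')\le Ce^{-\theta T/2}$ for all $H\le RT$.*

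**Proof.** Start from $\omega(1/2)\le1/2$ and apply Proposition 7 repeatedly. For $j\ge1$ this gives
$$\omega(2^{-j})\le\tfrac12\,2^{-(j-1)(1+\gamma)}.$$
By monotonicity, $\omega(\theta)\le\frac12(4\theta)^{1+\gamma}\le4\theta^{1+\gamma}$ for every $\theta\le1/2$. So there is a $C$ such that
$$\|f\|_\theta\le C\exp(5\theta^{1+\gamma}H)\qquad\text{for all }H\text{ and all }f\in S_H.\tag{3.10}$$

Let $\Phi(f)=\int(f(M)\mathbf 1)_1\,d(\nu-\nu')$. Then $|\Phi(p)|\le2\|p\|_K$, so $\Phi$ respects $\equiv$. Put $\sigma=d_T+e^{-T}$. By parts (a) and (d) of Lemma 1, and since $d_0=0$,
$$|\Phi(p)|\le\sum_{t\ge1}2d_t\,|p^{(t)}|_1\le2|p|_e\sum_{t\ge1}e^{-t}d_t\le2\sigma|p|_e .$$
The last step uses $d_t\le d_T$ for $t\le T$ and $d_t\le1$ for $t>T$.

A weighted geometric mean of the two bounds on $\Phi$ gives $|\Phi(p)|\le2\sigma^\theta\|p\|_K^{1-\theta}|p|_e^\theta$. Summing over a decomposition of $f$ gives
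$$|\Phi(f)|\le2\sigma^\theta\|f\|_\theta .$$
Maximize over $f\in S_H$, and use Lemma 1(d) and (3.10). This proves the inequality. The last statement follows because $5\theta^\gamma R=1/2$. ∎

# 4 Constructing the Model from Data

## 4.1 Learning a Policy

We observe $n$ independent customers from $\nu$ for $T$ periods each. Their actions follow a historical policy $\pi_0$ in the sense of Section 2.2. We assume that $\pi_0$ gives every action probability at least $\eta>0$ after every history. A randomized field test is a special case. Define
$$L=\min\{T,\log n\},\qquad\kappa=\frac1{2\log\bigl(e\sqrt{|X|}/\eta\bigr)},\qquad k=\min\{T,\lfloor\kappa\log n\rfloor\}.$$
Note that $\kappa\le1/2$ and $k\ge\kappa L-1$.

Let $w_i$ be the first $k$ periods of customer $i$. We choose a population $\hat\nu$ that maximizes $\prod_i\hat\nu[w_i]$. The possible vectors $(\hat\nu[w])_{|w|=k}$ form the convex hull of a compact set. So a maximizer exists and can be taken to have finitely many types. The fitted model is then a finite POMDP, to which dynamic programming applies. The construction uses $\eta$ but no other knowledge of $\pi_0$.

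**Theorem 9** *Under these assumptions, the following hold for every population $\nu$ of $m$-state types.*

(a) *For each $\epsilon\in(0,1]$ there are $c,C>0$, depending only on $\epsilon$, $m$, $|U|$, $|Y|$ and $\eta$, such that $T\ge\epsilon H$ and $n\ge e^{\epsilon H}$ imply*
$$E\,d_H(\nu,\hat\nu)\le Ce^{-cH}.$$

(b) *Let $\beta=1/(1+\gamma)<1$. For each $\alpha\in(0,1)$ there is a $C$, depending only on $\alpha$, $m$, $|U|$ and $|Y|$, such that*
$$E\sup_\pi\bigl|J_\nu(\pi)-J_{\hat\nu}(\pi)\bigr|\le C\exp\Bigl(-\frac{\kappa}{10}(1-\alpha)^{\beta}L\Bigr).$$

*A policy that is optimal for $\hat\nu$ has expected regret at most twice the corresponding bound. In (a) this applies to any objective that is a function of the $H$-period history with values in $[0,1]$.*

**Proof.** Let $P$ and $\hat P$ be the laws of $k$ periods under $\pi_0$ for $\nu$ and $\hat\nu$, and let $P_n$ be the empirical law. The factors $\pi_0(w_i)$ do not depend on the population, so $\hat\nu$ maximizes the likelihood. Therefore
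$$\mathrm{KL}(P_n\|\hat P)\le\mathrm{KL}(P_n\|P)\le\chi^2(P_n\|P).$$
The last quantity has expectation at most $|X|^k/n$. Pinsker's inequality and the triangle inequality give
$$E\,\mathrm{TV}(P,\hat P)\le\sqrt{2|X|^k/n}.$$
Every word of length $k$ has $\pi_0(w)\ge\eta^k$, so $d_k(\nu,\hat\nu)\le\eta^{-k}\,\mathrm{TV}(P,\hat P)$. By the choice of $\kappa$, this gives $E\,d_k\le\sqrt2\,e^{-k}$.

Apply Theorem 8 with $k$ in place of $T$, and use Jensen's inequality. For each $\theta\le1/2$ and all $H$,
$$E\,d_H(\nu,\hat\nu)\le C'\exp\bigl(-\kappa\theta L+5\theta^{1+\gamma}H\bigr).\tag{4.1}$$

For (a), we have $L\ge\epsilon H$. Take $\theta=(\kappa\epsilon/10)^{1/\gamma}$. The exponent in (4.1) is then at most $-\kappa\theta\epsilon H/2$.

For (b), take $\theta=((1-\alpha)/10)^\beta$, so that $5\theta^{1+\gamma}=(1-\alpha)/2$. For every policy,
$$|J_\nu(\pi)-J_{\hat\nu}(\pi)|\le(1-\alpha)\sum_{t\ge1}\alpha^{t-1}d_t .$$
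Insert (4.1). The series converges because $\alpha e^{(1-\alpha)/2}<1$. Also $\theta\ge(1-\alpha)^\beta/10$, which gives the stated bound.

The claim about regret follows by applying the error bound to the chosen policy and to any competing policy. ∎

Part (a) also covers discounting. Truncating the horizon at a constant multiple of $1/(1-\alpha)$ shows that any fixed regret is achieved with $\exp(o(1/(1-\alpha)))$ customers as $\alpha\to1$.

The endogeneity problem does not arise here. For every historical policy that meets our assumption, the predicted profits converge to the true ones as $n$ and $T$ grow.

## 4.2 A Lower Bound

We next show that the gain in Theorem 9 cannot be large. For $q\ge2$, let $\Pi_q$ be the convex hull of the $q$-th roots of unity, and let $\beta_q=q/(q+2)$.

**Lemma 10** *There are $c,C>0$, depending only on $q$, such that for $0<\tau\le3/4$ every polynomial $p$ of degree at most $k$ satisfies*
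$$\max_{z\in\Pi_q}\Bigl|p(z)-\frac{\tau}{1-(1-\tau)z}\Bigr|\ge c\exp(-Ck\tau^{\beta_q}).$$

**Proof.** Call the left side $\mathcal E$, and assume $\mathcal E\le1$. Then $|p|\le2$ on $\Pi_q$. The exterior angle of $\Pi_q$ at 1 is $\pi/\beta_q$. By Appendix A.3, $|p|\le2e^{Ck\tau^{\beta_q}}$ on the disc $|z-1|\le8\tau$.

Consider
$$u(z)=1-\frac{1-(1-\tau)z}{\tau}\,p(z).$$
We have $|u|\le19e^{Ck\tau^{\beta_q}}$ on the disc, and $|u|\le2\mathcal E$ on the segment $[1-\tau,1]$. Also $u(z_0)=1$ at $z_0=1/(1-\tau)$, which lies in $[1+\tau,1+4\tau]$.

By scaling, the harmonic measure of the segment in the slit disc, seen from $z_0$, is at least an absolute constant $b>0$. The two-constants theorem gives
$$1\le(2\mathcal E)^b\bigl(19e^{Ck\tau^{\beta_q}}\bigr)^{1-b},$$
which is the claim. ∎

**Theorem 11** *Let $m\ge6$, $U=Y=\{0,1\}$ and $r(a,y)=y$, and let the historical actions be fair coin flips. There are $c,C>0$, depending only on $m$, such that the following holds for $\alpha\ge1/2$, $n\ge2$ and $T\ge1$. Every method of choosing a policy from the data has, for some population, expected regret at least*
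$$c\exp\bigl(-C(1-\alpha)^{1-2/(m-2)}L\bigr).$$

**Proof.** Put $q=m-4$, so that $\beta_q=1-2/(m-2)$. The states are *start*, *safe*, *good*, *dead*, and the residues modulo $q$.

The states safe, good and dead are absorbing. They produce $y=1$ with probabilities $\bar v$, 1 and 0 respectively, where $\bar v$ is chosen below. All other states produce $y=0$.

A type consists of a residue $i$ and a circulant stochastic $q\times q$ matrix $P$. The transitions are as follows.

- At start, action 0 leads to safe and action 1 leads to residue $i$.
- At a residue, action 0 leads to dead.
- At a residue, action 1 moves the state according to $P$ with probability $\alpha$. Otherwise the customer exits, to good if the current residue is 0 and to dead if not.

Once the customer is at a residue, always playing 1 is optimal. Its value is
$$W(i,P)=\alpha(1-\alpha)\sum_{t\ge0}\alpha^{2t}P^t(i,0).$$

Let $\zeta=e^{2\pi\sqrt{-1}/q}$ and $z(P)=\sum_jP(0,j)\zeta^j$. As $P$ varies, $z(P)$ covers $\Pi_q$, and $\sum_i\zeta^{-i}P^t(i,0)=z(P)^t$. With $\tau=1-\alpha^2$ we obtain
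$$\sum_i\zeta^{-i}W(i,P)=\frac{\alpha}{1+\alpha}\cdot\frac{\tau}{1-(1-\tau)z(P)} .$$

Fix $k=\min\{T,\lceil\log_2n\rceil+1\}$, which is at most $5L$. Let $\mathcal E$ be the uniform distance from $W$ to the span of the constants and the functions $P^t(i,0)$ with $t\le k$. Multiplying an approximation by $\zeta^{-i}$ and summing over $i$ gives a polynomial in $z(P)$ of degree at most $k$. Since $\tau\le2(1-\alpha)$, Lemma 10 yields
$$\mathcal E\ge c\exp\bigl(-C(1-\alpha)^{\beta_q}L\bigr).$$

By the Hahn–Banach and Riesz theorems, there are two distributions of $(i,P)$ with the same means of $P^t(i,0)$ for all $t\le k$, and with means of $W$ that differ by $2\mathcal E$. Let $\bar v$ be the midpoint of the two means of $W$. The optimal first action is then different in the two populations, and the wrong one costs at least $\alpha\mathcal E$.

A trajectory depends on the population only through whether an exit leads to good. An exit after more than $k$ moves requires more than $k$ consecutive actions equal to 1. So the two laws of one trajectory coincide if $k=T$, and differ by at most $2^{-k}\le1/(2n)$ in total variation otherwise. The laws of the whole sample thus differ by at most $1/2$.

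Any method therefore chooses the wrong first action with probability at least $1/4$ in one of the two populations. Its expected regret there is at least $\alpha\mathcal E/4$. ∎

## 4.3 Further Discussions

For $m\ge6$, the two theorems locate the best exponent $\beta$ that is valid for all action and outcome sets:
$$1-\frac2{m-2}\ \le\ \beta\ \le\ 1-2^{-O(m^4)} .$$
Several questions remain open.

The first is the gap between these bounds. Most of our loss comes from Lemma 5, which waits for a near return in an arbitrary normed space.

The second is the constant $C$ in Theorem 8. Proposition 3 uses a maximal ideal and gives no rate for the limit that defines $\omega$. For this reason we prove that $e^{o(H)}$ customers suffice at a fixed accuracy, but we do not prove a bound of the form $\exp(H^{\beta})$. A quantitative version of Proposition 3 would be the natural route to one.

The third is computation. Our results concern the information in the data. We do not claim that the mixture can be fitted, or the resulting POMDP solved, efficiently.

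# 5 Conclusions

We studied the construction of a dynamic decision model when the true state is hidden and every customer may have different dynamics. In Section 3 we showed that a bound on the number of states per customer is enough for short histories to determine much longer ones, under all history-dependent policies. The reason is that a real customer must revisit a hidden state among any $m+1$ stopping times, and this forces a cancellation.

In Section 4 we used this inequality to learn policies from unconfounded historical data. For fixed $m$ and fixed action and outcome sets, the records can be a vanishing fraction of the horizon, and the number of customers can be subexponential in it. The lower bound shows that, for $m\ge6$, this number cannot be polynomial.

# Appendix A: Classical Results

**A.1 Polynomial identities** (Rowen 1980 [17]). The standard identity of degree $2m$ is
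$$\sum_{\sigma}\operatorname{sgn}(\sigma)\,u_{\sigma(1)}\cdots u_{\sigma(2m)}=0,$$
with the sum over all permutations. The Amitsur–Levitzki theorem states that $m\times m$ matrices over a commutative ring satisfy it.

The theorems of Kaplansky, Posner and Rowen imply the following. A prime unital complex algebra that satisfies this identity and has center $\mathbb C$ is isomorphic to the algebra of $q\times q$ complex matrices for some $q\le m$. Here *prime* means that $b\mathcal Ab'=0$ implies $b=0$ or $b'=0$ in the algebra $\mathcal A$.

**A.2 Banach algebras** (Bonsall and Duncan 1973 [5]). In a unital complex Banach algebra, $\rho(b)=\lim\|b^k\|^{1/k}$. If $z$ is a boundary point of the spectrum of $b$, then $z-b$ has no left inverse, so it lies in a maximal left ideal. Such an ideal is closed, and the quotient by it is a simple Banach module. Every bounded operator on this module that commutes with the action of the algebra is a scalar.

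**A.3 Potential theory** (Ransford 1995 [16]). Let $\Pi$ be a convex polygon or a segment, and let $g$ be the Green function of its complement with pole at infinity, extended by zero on $\Pi$. A polynomial of degree at most $k$ satisfies $|p(z)|\le e^{kg(z)}\max_\Pi|p|$. At a vertex $z_1$ with exterior angle $\pi/\beta$, the Schwarz–Christoffel formula gives $g(z)\le C|z-z_1|^\beta$ on bounded sets.

The two-constants theorem concerns a function $u$ that is analytic on a bounded domain and continuous on its closure. Suppose $|u|\le B$ throughout, and $|u|\le A\le B$ on a part of the boundary whose harmonic measure at $z_0$ is at least $b$. Then $|u(z_0)|\le A^bB^{1-b}$.
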